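# An Archive Can Bring Provable Speed-ups without Crossover, but Only above a Sharp Population Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An archive allows multi-objective evolutionary algorithms (MOEAs) to work with populations much smaller than the Pareto front. For SMS-EMOA on OneMinMax, two individuals are known to suffice, but the proof relies on one-point crossover to produce the points between them. In this paper, we ask how large the population must be when mutation is the only variation operator. We show that there is a sharp threshold $\mu^*=\exp((1+o(1))\sqrt{\ln n\ln\ln n})$, given by an explicit equation in the problem size $n$. With high probability, a population a constant factor above $\mu^*$ fills the archive with the whole front in $n^{1+o(1)}$ evaluations, while one a constant factor below $\mu^*$ needs $\exp(n^{1-o(1)})$ evaluations. The same threshold holds for MOEA/D with Tchebycheff decomposition. The best previous bounds for these two mutation-only algorithms were $O(n^2\log n)$ and $O(n^{3/2}\log^2 n)$. The threshold is caused by multi-bit flips: with one-bit mutation, a population size that tends to infinity arbitrarily slowly suffices for SMS-EMOA.

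## 1 Introduction

A problem with conflicting objectives has a set of optimal trade-offs, called its Pareto front. Multi-objective evolutionary algorithms (MOEAs), such as SMS-EMOA [Beume et al., 2007] and MOEA/D [Zhang and Li, 2007], search for this set with a population of solutions. The front is often larger than the population, so the non-dominated solutions found during a run are commonly kept in an archive.

Bian et al. [2024] proved that this practice can save time. With an archive and a constant population size $\mu$, NSGA-II and SMS-EMOA cover the front of OneMinMax in $O(n\log n)$ expected evaluations, whereas the guarantees without an archive need $\mu\ge n+1$. Their proof first finds $0^n$ and $1^n$, and then uses that one-point crossover of these two strings can produce every point of the front. This is a special property of the operator. It is thus natural to ask whether the speed-up survives without crossover, and how large the population must then be.

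In this paper, we answer this question up to a factor of $1+o(1)$ in the population size. Let
$$F(z)=\prod_{k=0}^{\infty}\Big(1+\frac{z}{k!}\Big),\qquad\text{and define }\mu^*>0\text{ by }\quad \mu^*F(\mu^*)=n .$$
Then $\mu^*=\exp((1+o(1))\sqrt{\ln n\ln\ln n})$, which grows faster than every power of $\log n$ and more slowly than every power of $n$. Table 1 lists the results.

| Algorithm | Population size | Evaluations |
|---|---|---|
| SMS-EMOA, archive, one-point crossover [Bian et al., 2024] | $\mu\ge2$ | $O(\mu n\log n)$ |
| SMS-EMOA, no archive [Zheng and Doerr, 2024] | $\mu\ge n+1$ | $O(\mu n\log n)$ |
| SMS-EMOA, no archive (Thm 4) | any | $\Omega(n^2)$ |
| SMS-EMOA, archive (Thm 1) | $(1+\eta)\mu^*\le\mu\le n^{1/10}$ | $O(\mu n\log n)$ |
| SMS-EMOA, archive (Thm 2) | $2\le\mu\le(1-\eta)\mu^*$ | $>2^{n/\mu^*}$ |
| SMS-EMOA, archive, one-bit mutation (Thm 3) | $\mu\to\infty$, $\mu\le n^{1/10}$ | $O(\mu n\log n)$ |
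| MOEA/D, archive [Tu et al., 2026] | $\mu=\Theta(\sqrt n\log n)$ | $O(n^{3/2}\log^2n)$ |
| MOEA/D, archive (Thm 5) | $(1+\eta)\mu^*\le\mu\le n$ | $O(\mu n\log n)$ |
| MOEA/D, archive (Thm 6) | $2\le\mu\le(1-\eta)\mu^*$ | $>2^{n/\mu^*}$ |

*Table 1: Running times on OneMinMax, where $\eta\in(0,1)$ is any constant. Only the first row uses crossover. The new bounds hold with probability $1-o(1)$, and the cited ones concern expectations.*

The reason for the threshold is as follows. The population starts near the middle of the front and spreads out evenly, and the archive records the points met on the way. About $n/\mu$ points at each end are passed by only one individual. It misses a point at distance $n/\mu$ from the end with probability $\Theta(1/F(\mu))$. To do so, it must jump over the point and then, from each distance $k$, move on before any offspring falls back by $k$. Hence holes remain when $n/(\mu F(\mu))$ is large. Once the population has settled, only very long jumps can fill them.

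Several earlier studies concern archives with small populations. Ren et al. [2025] showed that the mutation-only SMS-EMOA with $\mu=2$ needs $n^{\Omega(n)}$ expected time on OneJumpZeroJump unless the archive is reused for reproduction. They bounded the probability of missing the central point by a product over the visited positions, and our Lemma 4 uses a product of this kind. For MOEA/D with Tchebycheff decomposition, Doerr et al. [2024] proved that filling the gaps between the subproblem optima by bit-wise mutation is slow. They also raised the possibility that the gaps are filled earlier, while the subproblems are being solved. Zhang et al. [2026] proved that this happens for the weighted-sum decomposition with $\Omega(\log n)$ subproblems, which gives a time of $O(n\log^2n)$. Tu et al. [2026] proved it for the Tchebycheff decomposition with $\Omega(\sqrt n\log n)$ subproblems. The idea of collecting the front along the way is due to these works. In single-objective optimization, the probability that the *parent* skips a fitness level was studied by Sudholt [2013] and by Doerr and Kötzing [2021].

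These results do not determine how large the population has to be. That requires the much smaller probability that no *offspring* ever hits a level, which we compute up to a constant factor. SMS-EMOA poses two further difficulties. Its individuals have no prescribed targets and interact through the hypervolume. Moreover, they keep their order, so the gap in the middle of the population might never be crossed.

## 2 Preliminaries

In this section, we introduce the problem, the two algorithms and the archive.

### 2.1 Multi-objective Optimization and OneMinMax

We maximize a pair of objectives over $\{0,1\}^n$. A solution *dominates* another if it is at least as good in both objectives and better in one. The *Pareto front* consists of the objective vectors of the solutions that no solution dominates.

We call the number of 1-bits of a string its *position*. OneMinMax [Giel and Lehre, 2010] assigns the objective vector $(n-a,a)$ to a string at position $a$. No solution dominates another, so the front corresponds to the positions $[0..n]=\{0,1,\dots,n\}$.

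### 2.2 SMS-EMOA and MOEA/D

Both algorithms start with $\mu\ge2$ independent uniform strings. We write $m=\mu-1$.

**SMS-EMOA** is the algorithm of Bian et al. [2024] with crossover probability $0$. Each generation mutates a uniformly chosen parent. It then removes a solution of least hypervolume contribution from the last non-dominated set, always keeping the two boundary points. On OneMinMax, this means that the $\mu+1$ solutions are sorted by position, and the first and last are kept. The contribution of any other solution is the product of its distances to its two neighbors. Ties are broken uniformly.

**MOEA/D** is the Tchebycheff version studied by Doerr et al. [2024] and Tu et al. [2026]. It keeps one solution for each subproblem $i\in[0..m]$, and mutates these solutions in cyclic order. Let $L$ and $R$ be the least and greatest positions evaluated so far, including the current offspring, so that $(n-L,R)$ is the reference point. An offspring replaces its parent if it is not worse for minimizing
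$$\psi_i(a)=\max\{(1-i/m)(a-L),\ (i/m)(R-a)\}.$$

*Bit-wise mutation* flips each bit independently with probability $1/n$, and is used unless we say otherwise. *One-bit mutation* flips one uniformly chosen bit. Let $a+J$ be the position of an offspring of a parent at position $a$, and write $y^\pm=\max\{\pm y,0\}$. Both operators have the following properties.

- **(M1)** $\Pr(J=-1)\ge a/(en)$ and $\Pr(J=1)\ge(n-a)/(en)$.
- **(M2)** The number of flipped bits has mean $1$ and second moment at most $2$. It is at least $k$ with probability at most $1/k!$.
- **(M3)** $\mathbb E J^-$ is non-decreasing in $a$, and $\mathbb EJ^+$ is non-increasing in $a$. Indeed, for a fixed set of flipped bits, changing a 0 of the parent to a 1 cannot increase $J$.

The law of $J$ depends only on $a$. It is therefore irrelevant which of two solutions at the same position survives, and we keep the parent when $J=0$.

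### 2.3 SMS-EMOA and MOEA/D with an Archive

The archive stores the non-dominated solutions evaluated so far and does not influence the search. The *running time* is the number of evaluations until the archive covers the front, that is, until every position has been generated. Without an archive, the population itself must cover the front. None of our results depends on whether the initial solutions enter the archive.

We write *whp* for "with probability $1-o(1)$ as $n\to\infty$". Throughout, $\eta\in(0,1)$ is a constant, $n$ is large, and
$$K=\lceil\ln n\rceil,\qquad T=20\mu\lceil n\ln n\rceil .$$

## 3 Analysis of the Points Missed by an Archive

In this section, we derive one criterion for covering the front (Lemma 5) and one for failing to do so (Lemma 6). Both apply to the following class of processes.

A *walker system* consists of $\mu\le n$ strings, called walkers, with positions $x_0(t),\dots,x_m(t)$ after $t$ steps. The initial strings are independent and uniform, and may be relabeled by position. Each step chooses a walker, either always uniformly or always cyclically, and mutates it. Each walker has its own independent sequence of mutation masks. The offspring may replace its parent, according to a rule that depends on the past, the offspring and possibly a coin. Walker $0$ is replaced exactly when $J<0$, and walker $m$ exactly when $J>0$.

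We first record how $F$ grows. Let $\kappa(z)$ be the number of integers $k\ge0$ with $k!\le z$.

**Lemma 1.** *For $z>0$ and $\gamma\ge1$,*
$$F(\gamma z)\ge\Big(\frac{1+\gamma}2\Big)^{\kappa(z)}F(z)\qquad\text{and}\qquad F(2z)\le e^e\,2^{\kappa(z)}F(z).$$
*Moreover, $\kappa(z)\sim\ln z/\ln\ln z$ as $z\to\infty$, and $\ln\mu^*\sim\sqrt{\ln n\ln\ln n}$.*

*Proof.* We have $(1+\gamma w)/(1+w)\ge(1+\gamma)/2$ for $w\ge1$, and $(1+2w)/(1+w)\le\min\{2,1+w\}$ for $w\ge0$. Together with $\sum_{k\ge\kappa(z)}z/k!\le e$, this gives both inequalities. Stirling's formula gives $\ln z\sim\kappa\ln\kappa$ for $\kappa=\kappa(z)$, and
$$\ln F(z)=\sum_{k<\kappa}\ln\frac z{k!}+O(\kappa)\sim\frac{\kappa^2\ln\kappa}{2}\sim\frac{\ln^2z}{2\ln\ln z}.$$
The last claim follows by solving $\ln z+\ln F(z)=\ln n$. ∎

An *attempt on $p$ from above* is a mutation whose parent is above $p$ and whose offspring is at or below $p$. Attempts from below are defined symmetrically. A walker *crosses* $p$ if it is strictly on one side of $p$ and later at $p$ or on the other side. Every crossing requires an attempt.

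**Lemma 2.** *Given the parent and that its mutation is an attempt on $p$ from above, the offspring misses $p$ with probability at most $\min\{p/n,1/2\}$. The symmetric bound holds from below.*

*Proof.* For a parent at $a$, write $J=B-A$ with independent $A\sim\mathrm{Bin}(a,1/n)$ and $B\sim\mathrm{Bin}(n-a,1/n)$. For $a-p\le i\le a$,
$$\frac{\Pr(A=i+1)}{\Pr(A=i)}=\frac{a-i}{(i+1)(n-1)}\le\rho:=\frac p{2(n-1)}.$$
Conditioning on $B$ gives $\Pr(J=-k-1)\le\rho\Pr(J=-k)$ for all $k\ge a-p$. Summing over $k$ yields $\Pr(a+J<p)\le\rho\Pr(a+J\le p)$. Finally, $\rho\le\min\{p/n,1/2\}$ because $p\le n-1$. ∎

**Lemma 3.** *In a walker system, the following hold whp. Parts (a) and (b) hold for both mutation operators.*

*(a) All initial positions are within $\sqrt n\ln n$ of $n/2$, and no mutation in the first $T$ steps flips more than $K$ bits.*

*(b) From step $T/2$ on, $x_0=0$ and $x_m=n$.*

*(c) At step $t_1=\mu\lceil n\sqrt{\ln\mu^*}\rceil$, we have $x_m=(1-o(1))n$, and no walker has yet been below $3n/\mu^*$.*

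*Proof.* Part (a) follows from Hoeffding's inequality and (M2), since $K!=n^{\omega(1)}$.

By (M1), after $u$ mutations of walker $0$ its expected position is at most $ne^{-u/(en)}$. The same bound holds for $n-x_m$. By Chernoff bounds, whp every walker is mutated at least $9n\ln n$ times in $T/2$ steps, and $\Theta(n\sqrt{\ln\mu^*})$ times in $t_1$ steps. Markov's inequality now gives (b) and the first claim of (c).

Each walker starts with at least $n/3$ ones. Each of these is independently untouched by the walker's first $O(n\sqrt{\ln\mu^*})$ masks with probability $e^{-O(\sqrt{\ln\mu^*})}=\omega(1/\mu^*)$. A Chernoff bound and a union bound over the walkers complete (c). ∎

The next lemma is the source of the threshold. Consider the infinite sequence of mutations of walker $0$. Let $E_p$ be the event that the walker gets below $p-K$ without having generated an offspring at $p$.

**Lemma 4.** *Uniformly over $\ln^3n\le p\le n/\ln^3n$ and over all starting positions above $p$,*
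$$\Pr(E_p)=\Theta\big(1/F(n/p)\big).$$

*Proof.* Let $z=n/p$. For a parent at $a\in[p-K..p+1]$, let $d_a=\Pr(J<0)$ and $u_a(k)=\Pr(J=k)$. With $A$ and $B$ as in Lemma 2, and for $1\le k\le K$,
$$0\le d_a-\Pr(A=1,B=0)\le\frac{a^2}{2n^2},\qquad \Pr(A=0)\Pr(B=k)\le u_a(k)\le\Pr(B=k).$$
The last inequality holds because $\Pr(B=i)$ is non-increasing for $i\ge1$. Since $K/p$ and $K/z$ are $O(K^{-2})$, we obtain
$$d_a=\frac{1+O(K^{-2})}{ez},\qquad u_a(k)=\frac{1+O(K^{-2})}{e\,k!}.$$
Thus, a walker at $p-k$ leaves that position before generating $p$ with probability
$$\frac{d_{p-k}}{d_{p-k}+u_{p-k}(k)}=\frac{1+O(K^{-2})}{1+z/k!}.\tag{1}$$

For the lower bound, consider the following course of events. First, the walker visits $p+1$, which has probability $1-o(1)$ by Lemma 2. Next, it leaves $p+1$ with $J=-2$. This has probability at least
$$\binom{p+1}2n^{-2}(1-1/n)^{n-2}\big/d_{p+1}=\frac{1-o(1)}{2z}.$$
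Then, for $k=1,\dots,K$, it leaves $p-k$ before generating $p$, and does so with $J=-1$. By Lemma 2, this has probability at least $1-1/z$ times (1). Multiplying these probabilities gives $\Pr(E_p)\ge(1-o(1))/(2F(z))$.

For the upper bound, let $E_{p,k}$ be the event that the walker gets below $p-k$ without having generated $p$. Lemma 2 gives $\Pr(E_{p,0})\le1/z$. For $k\ge1$, the event $E_{p,k-1}$ reveals only that the walker's last jump ended at or below $p-k$. By Lemma 2, that jump ended below $p-k$ with conditional probability at most $1/z$. Otherwise the walker is at $p-k$, and (1) applies. Hence
$$\Pr(E_{p,k}\mid E_{p,k-1})\le\frac1z+\frac{1+O(K^{-2})}{1+z/k!}\le\frac{1+O(K^{-2})+1/k!}{1+z/k!}.$$
The product of the numerators over $k\le K$ is bounded, and $\prod_{k>K}(1+z/k!)=1+o(1)$. Therefore $\Pr(E_p)=\Pr(E_{p,K})=O(1/F(z))$. ∎

**Lemma 5.** *Let $M=(1+\eta/2)\mu^*$ and $N=\lceil2\log_2n\rceil$. Suppose that a walker system with $m\ge M$ whp satisfies the following.*

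*(i) For $1\le i\le\sqrt M$, we have $x_i(T)<in/M$ and $x_{m-i}(T)>n-in/M$.*

*(ii) Every position in $[n/\sqrt M,\,n-n/\sqrt M]$ is crossed by at least $N$ walkers within $T$ steps.*

*Then whp every position is generated within $T$ steps.*

*Proof.* We sum, over all $p$, the probability that $p$ is missed while (i), (ii) and Lemma 3(a, b) hold. A position in the range of (ii) receives at least $N$ attempts. By Lemma 2, the first $N$ all miss with probability at most $2^{-N}\le n^{-2}$.

By symmetry, it remains to treat $p<n/\sqrt M$. Walker $0$ crosses every such position. By Lemma 2, the positions $p<\ln^3n$ contribute at most $\sum_{p<\ln^3n}p/n=o(1)$.

For $\ln^3n\le p<n/\sqrt M$, let $j=\lfloor pM/n\rfloor$. If $p$ is missed, then $E_p$ occurs. Moreover, by (i), the walkers other than $0$ make at least $j$ attempts on $p$ from above, all of which miss. The event $E_p$ is determined by the initial strings and the masks of walker $0$. Conditional on these, Lemma 2 still applies to the other walkers. By Lemma 4, the probability in question is
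$$O\Big(\frac{(p/n)^j}{F(n/p)}\Big)=O\Big(\frac{M^{-j/2}}{F(M/(j+1))}\Big).$$
Lemma 1 gives $F(2z)\le M^{1/4}F(z)$ for all $z\le M$. Since $j+1\le2^j$, it follows that $F(M/(j+1))\ge M^{-j/4}F(M)$. At most $2n/M$ positions share a value of $j$, so the total is
$$O\Big(\frac{n}{MF(M)}\Big)\sum_{j\ge0}M^{-j/4}=O\Big(\frac{F(\mu^*)}{F(M)}\Big)=o(1),$$
where the last step uses Lemma 1 again. ∎

For the converse, let
$$D=2^{n/\mu^*},\qquad K'=\Big\lceil \frac{n}{\mu^*\sqrt{\ln n}}\Big\rceil=o(n/\mu^*).$$
Since $K'!=\omega(D)$, property (M2) shows that

$$\text{whp, no mutation in the first } D \text{ steps flips more than } K' \text{ bits.}\tag{2}$$

**Lemma 6.** *Suppose that whp all walkers other than $0$ stay above $(1+3\eta/4)n/\mu^*$ during the first $D$ steps. Then whp some position is neither initial nor generated during these steps.*

*Proof.* Choose positions $p_1>\dots>p_r$ in $[(1+\eta/4)n/\mu^*,(1+\eta/2)n/\mu^*]$, with consecutive distance $3K$ and $r=\Omega(n/(\mu^*K))$. We divide the run of walker $0$ into trials. Trial $j$ starts when the previous trial ends, and ends when the walker is first below $p_j-K$. It *succeeds* if the walker does not generate $p_j$ during the trial.

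If trial $j$ starts above $p_j$, then by Lemma 4 it succeeds with conditional probability at least some $q=\Omega(1/F(\mu^*/(1+\eta/4)))$. Using $n/\mu^*=F(\mu^*)$ and Lemma 1, we get
$$rq=\Omega\Big(\frac{F(\mu^*)}{K\,F(\mu^*/(1+\eta/4))}\Big)\ge\frac1K\exp\Big(\Omega\Big(\sqrt{\ln n/\ln\ln n}\Big)\Big)\to\infty .$$
The probability that all trials start above their $p_j$ and fail is thus at most $(1-q)^r=o(1)$.

Under Lemma 3(a, b), all trials end within $T$ steps and each starts above its $p_j$. Furthermore, in these $T$ steps, walker $0$ cannot generate $p_j$ outside trial $j$. Hence whp there is a $p_j$ that walker $0$ does not generate in the first $T$ steps. After step $T$, this walker stays at $0$. By (2), neither its later offspring nor the offspring of the other walkers reach $p_j$ within $D$ steps. The initial positions are all near $n/2$, so the lemma holds. ∎

## 4 Analysis of SMS-EMOA with an Archive

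In this section, we prove in Theorems 1 and 2 that $\mu^*$ is the threshold for SMS-EMOA. Theorem 3 treats one-bit mutation, and Theorem 4 gives a general lower bound. The proof idea is to show that SMS-EMOA behaves as a walker system whose members become evenly spaced (Lemmas 7 and 8), and that random fluctuations move them across the middle of the front (Lemma 9).

**Theorem 1.** *For SMS-EMOA with an archive solving OneMinMax, if $(1+\eta)\mu^*\le\mu\le n^{1/10}$, then the running time is whp $O(\mu n\log n)$.*

**Theorem 2.** *For SMS-EMOA with an archive solving OneMinMax, if $2\le\mu\le(1-\eta)\mu^*$, then the running time whp exceeds $2^{n/\mu^*}$.*

**Theorem 3.** *For SMS-EMOA with an archive and one-bit mutation solving OneMinMax, if $\mu\to\infty$ and $\mu\le n^{1/10}$, then the running time is whp $O(\mu n\log n)$.*

Label the population so that $x_0\le\dots\le x_m$. Define the gaps $g_j=x_j-x_{j-1}$ for $j\in[1..m]$, their mean $\bar g$, and the differences $\Delta_i=g_{i+1}-g_i$ for $i\in[1..m-1]$.

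The *local process* is the walker system with uniform choice of walkers and the following rule. An inner walker $i\in[1..m-1]$ accepts a jump $J\neq0$ if $J\Delta_i>J^2$, rejects it if $J\Delta_i<J^2$, and tosses a fair coin otherwise. After an accepted inner jump, the two new gaps lie between the two old ones. Hence the walkers keep their order, and the least gap never decreases. The greatest gap grows only when walker $0$ or $m$ moves.

**Lemma 7.** *Let $G$ and $G'$ be the least and greatest gaps. If $|J|\le k$ and $G^2>2kG'$, then a generation of SMS-EMOA agrees with a step of the local process.*

*Proof.* The assumption implies $G>2k$. If $J=0$, one of the two duplicates is removed. Otherwise, at least one of the parent and the offspring is not a boundary point, and its contribution is at most $kG'$. Every other removable solution contributes at least $G(G-k)>G^2/2>kG'$. So the parent or the offspring is removed.

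If the parent is a boundary point, the outer of the two survives. For an inner parent $i$ and $J>0$, the parent contributes $g_iJ$ and the offspring contributes $J(g_{i+1}-J)$. The offspring's contribution exceeds the parent's by $J\Delta_i-J^2$, as required. The case $J<0$ is symmetric. ∎

We control the spacing with the quadratic potential familiar from load balancing. The main point is that the inner walkers compensate for the unevenness created at the two ends.

**Lemma 8.** *Let $\mu\le n^{1/10}$. For both mutation operators, whp SMS-EMOA agrees with the local process for $T$ steps, and throughout these steps all gaps are positive and satisfy $|g_j-\bar g|\le n^{0.56}$. Consequently, whp*
$$|x_i(T)-in/m|\le n^{0.66}\qquad\text{for all }i.\tag{3}$$

*Proof.* In the local process, let $V=\sum_j(g_j-\bar g)^2$. An accepted jump of an inner walker $i$ changes $V$ by $2J^2-2J\Delta_i$. Whether or not the jump is accepted, the change is at most $2J^2-2(J\Delta_i)^+$. A mutation of walker $0$ changes $V$ by at most $2J^-(g_1-\bar g)+J^2$, and a mutation of walker $m$ by at most $2J^+(g_m-\bar g)+J^2$.

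Let $\alpha$ be the value of $\mathbb EJ^-$ at $x_0$, and $\beta$ the value of $\mathbb EJ^+$ at $x_m$. By (M3), inner walker $i$ satisfies $\mathbb E(J\Delta_i)^+\ge\beta\Delta_i^++\alpha\Delta_i^-$. Summation by parts gives
$$g_1-\bar g=-\sum_{i=1}^{m-1}\Big(1-\frac im\Big)\Delta_i,\qquad g_m-\bar g=\sum_{i=1}^{m-1}\frac im\,\Delta_i .$$
Therefore
$$\alpha(g_1-\bar g)+\beta(g_m-\bar g)\le\sum_{i=1}^{m-1}(\beta\Delta_i^++\alpha\Delta_i^-).$$
Averaging over the chosen walker and using (M2), we find that $V$ increases by at most $4$ per step in expectation.

Thus $V(t)+4(T-t)$ is a non-negative supermartingale for $t\le T$. Under Lemma 3(a), $V(0)\le4n\ln^2n$, and we have $T=O(n^{1.1}\log n)$. By the maximal inequality, whp $V(t)\le n^{1.12}$ for all $t\le T$. This is the claimed bound on the gaps.

Two given initial strings have positions within $n^{0.29}$ of each other with probability $O(n^{-0.21})$, and there are at most $n^{0.2}$ pairs. So whp $G\ge n^{0.29}$ initially, and hence at all times. Since $G'\le G+2n^{0.56}$, we have $G^2>2KG'$ throughout. By Lemma 3(a), Lemma 7 applies in each of the $T$ steps. Finally, Lemma 3(b) gives $x_0(T)=0$ and $\bar g=n/m$, which yields (3). ∎

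The walkers in the left half of the population end far to the left, and those in the right half end far to the right. This does not yet give any crossings of the central gaps. We obtain these from the irregularity of the initial population.

**Lemma 9.** *Let $\mu\to\infty$, $\mu\le n^{1/10}$ and $1\le N=o(\mu^{1/6})$. For both mutation operators, whp every position in $[x_0(0)..x_m(0)]$ is crossed by at least $N$ walkers of the local process within $T$ steps.*

*Proof.* Let $h=\lfloor m/2\rfloor$. By (3) and $n/m\ge n^{0.9}$, the walkers $i\le h-1$ end below all initial positions, and the walkers $i\ge h+2$ end above them. So walkers $h-N,\dots,h-1$ cross every position in $[x_0(0),x_{h-N}(0))$. Likewise, walkers $h+2,\dots,h+N+1$ cross every position in $(x_{h+N+1}(0),x_m(0)]$. We will show that whp there is a step $t_2\le T$ with
$$x_{h+3N}(t_2)<x_{h-N}(0).\tag{4}$$
Then walkers $h+N+2,\dots,h+2N+1$ cross all the remaining positions. We first find a window in which the initial positions bulge upwards, and then show that the bulge is pushed down.

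*Step 1: the window.* Let $\ell=\lfloor\mu^{1/3}\rfloor$ and $s=\sqrt{\pi n/2}/\mu\ge n^{0.4}$. Let $S_i$ be the sum of the first $i+1$ terms of a sequence of independent standard exponential variables. By the usual representation of order statistics, we may write $x_i(0)=q_n(S_i/S_\mu)$, where $q_n$ is the quantile function of $\mathrm{Bin}(n,1/2)$.

The Berry–Esseen theorem gives $q_n(u)=n/2+(\sqrt n/2)\Phi^{-1}(u)+O(1)$ uniformly on $[1/4,3/4]$, where $\Phi$ is the standard normal distribution function. Whp $S_\mu=\mu(1+O(\mu^{-1/3}))$, and for all $|j|\le\ell$ we have $S_{h+j}/S_\mu=1/2+O(\mu^{-1/3})$ and $|S_{h+j}-S_h|\le2\ell$. Linearizing $\Phi^{-1}$ at $1/2$ then gives
$$x_{h+j}(0)-x_h(0)=s\,(S_{h+j}-S_h)+O(s)\qquad(|j|\le\ell).\tag{5}$$
Put $\lambda_j=x_h(0)+js$. By (5) and Donsker's theorem, the function $j/\ell\mapsto(x_{h+j}(0)-\lambda_j)/(s\sqrt\ell)$, interpolated linearly, converges in law to a two-sided Brownian motion $W$ on $[-1,1]$.

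For $y\in\{1,1/2,1/4,\dots\}$, consider the event
$$\max_{|v|\le y}W(v)<\sqrt y,\qquad W(y)<-30\sqrt y,\qquad W(-y)<-30\sqrt y .$$
By scaling, these events have the same positive probability, so infinitely many of them occur with positive probability. By Blumenthal's zero–one law, that probability is $1$.

Fix $\varepsilon>0$. There is then a finite set of values $y$ such that one of the corresponding events occurs with probability at least $1-\varepsilon$. Hence, with probability at least $1-\varepsilon-o(1)$, one of these values satisfies
$$x_{h+j}(0)\le\lambda_j+H\ \ (|j|\le r),\qquad x_{h\pm r}(0)\le\lambda_{\pm r}-30H,\tag{6}$$
where $r=\lfloor y\ell\rfloor$ and $H=s\sqrt{y\ell}$. Since $N=o(\sqrt\ell)$, equation (5) and Markov's inequality also give $x_h(0)-x_{h-N}(0)=o(H)$ whp. We condition on such an initial population that also satisfies Lemma 3(a).

*Step 2: a falling barrier.* Let $t_2=\lceil24\mu H\rceil\le T$ and $\Gamma=K^2$. For $|j|\le r$, define
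$$w_j(t)=x_{h+j}(t)-\lambda_j-\Big(H-\frac t{12\mu}\Big)-\Gamma(r^2-j^2).$$
We claim that whp $w_j(t)\le\Gamma/2$ for all $|j|\le r$ and $t\le t_2$.

Initially all $w_j\le0$, by (6). By (M2) and Chebyshev's inequality, whp the mutations of each of the walkers $h\pm r$ flip at most $25H$ bits in total up to step $t_2$. By (6), $w_{\pm r}$ then stays non-positive.

Now suppose that all $w_{j'}\le\Gamma/2$, and that $w_j\ge0$ for some $|j|<r$. Then
$$\Delta_{h+j}=w_{j+1}+w_{j-1}-2w_j-2\Gamma\le-\Gamma .$$
So walker $h+j$ rejects every upward jump and accepts $J=-1$. As $w_j\ge0$, its position is at least $n/2-o(n)$. By (M1), it moves down in the next step with probability at least $1/(6\mu)$. Consequently,
$$\mathbb E\big[e^{w_j(t+1)-w_j(t)}\big]\le e^{1/(12\mu)}\Big(1-\frac{1-1/e}{6\mu}\Big)\le1 .$$

Fix $j$ and a step $t'$ with $0\le w_j(t')\le K+1$ and all $w_{j'}(t')\le\Gamma/2$. Stop when $w_j<0$, when some $w_{j'}>\Gamma/2$, or at step $t_2$. By optional stopping, $w_j>\Gamma/2$ at that time with probability at most $e^{K+1-\Gamma/2}=n^{-\omega(1)}$. If no mutation flips more than $K$ bits, a first violation of the claim must arise in this way for some $j$ and $t'$. A union bound over these pairs proves the claim.

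We have $Ns=o(H)$ and $\Gamma r^2\le K^2n^{1/15}=o(H)$. The claim at step $t_2$ therefore gives
$$x_{h+3N}(t_2)\le x_h(0)+3Ns-H+\Gamma r^2+\Gamma=x_h(0)-(1-o(1))H .$$
Thus (4) holds with probability at least $1-\varepsilon-o(1)$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** By Lemma 8, it suffices to verify the conditions of Lemma 5 for the local process. Since $n/M-n/m=\Omega(n/\mu^*)$, condition (i) follows from (3).

For (ii), note that $N=\lceil2\log_2n\rceil$ is $o(\mu^{1/6})$ and $o(\sqrt M)$, by Lemma 1. Lemma 9 handles the positions in $[x_0(0)..x_m(0)]$. By (i), walkers $1,\dots,N$ cross every position in $[n/\sqrt M,x_0(0))$, and the other side is symmetric. So whp $\mu+T=O(\mu n\log n)$ evaluations suffice. ∎

**Proof of Theorem 2.** We verify the condition of Lemma 6 for the local process. Up to step $t_1$, it holds by Lemma 3(c). From step $t_1$ to step $T$, Lemmas 3(c) and 8 give
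$$x_1\ge x_0+\bar g-n^{0.56}\ge \frac{x_m}m-n^{0.56}=(1-o(1))\frac nm>\Big(1+\frac{3\eta}4\Big)\frac n{\mu^*}.$$
At step $T$, the boundary walkers are at $0$ and $n$, and all gaps are $(1\pm o(1))n/m$. The boundary walkers never move again, so the gaps stay in this range forever. This gives the condition for all later steps.

Since $K'=o(n/m)$, we also have $G^2>2K'G'$ after step $T$. By (2) and Lemmas 7 and 8, whp SMS-EMOA agrees with the local process for $D$ steps. Lemma 6 completes the proof. ∎

**Proof of Theorem 3.** With one-bit mutation, a walker that crosses a position generates it. By Lemma 3(b), walkers $0$ and $m$ cross all positions outside $[x_0(0)..x_m(0)]$. Lemma 9 with $N=1$ covers the rest, and Lemma 8 transfers the result to SMS-EMOA. ∎

To show that the speed-up is strict, we adapt the $\Omega(\mu n)$ bound of Witt [2006] for the $(\mu+1)$ EA.

**Theorem 4.** *For $\mu\le n^2$ and both mutation operators, SMS-EMOA whp does not evaluate $1^n$ within $\mu n/10$ generations. In particular, without an archive its running time on OneMinMax is whp $\Omega(n^2)$ for every $\mu$.*

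*Proof.* Let $Z_t$ be the sum of $2^a$ over the positions $a$ of all solutions evaluated up to generation $t$. We have $\mathbb EZ_0=\mu(3/2)^n$ and $\mathbb E2^J\le e$. As the parent is chosen uniformly, $\mathbb EZ_{t+1}\le(1+e/\mu)\mathbb EZ_t$. For $t\le\mu n/10$, Markov's inequality gives
$$\Pr(Z_t\ge2^n)\le\mu(3/4)^ne^{en/10}=o(1).$$
Without an archive, covering the front requires $\mu\ge n+1$, so the bound $\Omega(n^2)$ follows for $\mu\le n^2$. For $\mu>n^2$, whp $1^n$ is not among the first $n^2$ initial solutions. ∎

Theorems 1, 2 and 4 show that the best population size gives a running time between $\Omega(\mu^*n)$ and $O(\mu^*n\log n)$ whp. Both bounds are of the form
$$n\exp\big((1+o(1))\sqrt{\ln n\ln\ln n}\big).$$
An archive thus accelerates the mutation-only SMS-EMOA by a factor of at least $n^{1-o(1)}$. Theorems 2 and 3 also separate the two mutation operators. For $\mu=\lceil\ln\ln n\rceil$, for example, one-bit mutation needs $O(n\log n\log\log n)$ evaluations, while bit-wise mutation needs $\exp(n^{1-o(1)})$.

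## 5 Analysis of MOEA/D with an Archive

In this section, we prove in Theorems 5 and 6 that MOEA/D has the same threshold. MOEA/D is itself a walker system, with cyclic choice of walkers. For $0<i<m$, the function $\psi_i$ strictly decreases up to the *target* $c_i=L+(i/m)(R-L)$ and strictly increases beyond it. The analysis is shorter than for SMS-EMOA, because each walker's starting position is independent of its index.

**Theorem 5.** *For MOEA/D solving OneMinMax, if $(1+\eta)\mu^*\le\mu\le n$, then the running time is whp $O(\mu n\log n)$.*

*Proof.* We verify the conditions of Lemma 5. By Lemma 3(b), whp $L=0$ and $R=n$ from step $T/2$ on. Fix an inner walker $i$, let $\theta=i/m$, and put
$$\varphi=\psi_i(x_i)-\theta(1-\theta)n=(1-\theta)(x_i-\theta n)^++\theta(\theta n-x_i)^+ .$$
After step $T/2$, this quantity never increases. If $\varphi\ge1$, then $|x_i-\theta n|\ge1$. By (M1), unit steps towards $\theta n$ then reduce $\varphi$ by at least $\varphi/(en)$ in expectation per mutation of the walker.

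So the expectation of $\varphi\cdot\mathbf 1_{\{\varphi\ge1\}}$ shrinks by a factor of $1-1/(en)$ in each of the walker's remaining $10\lceil n\ln n\rceil$ mutations. At step $T$, it is below $n^{-2}$. Hence whp $\varphi<1$ for all inner walkers. This gives $x_i(T)<in/m+2$ for $i\le m/2$, and the symmetric bound for $i\ge m/2$. Condition (i) follows.

By (i), walkers $1,\dots,\lfloor\sqrt M\rfloor$ end below $n/\sqrt M$. Each starts above $n/2$ independently with probability at least $1/3$, so whp at least $N$ of them do. These walkers cross every position in $[n/\sqrt M,n/2]$. The other half is symmetric, which proves (ii). ∎

**Theorem 6.** *For MOEA/D solving OneMinMax, if $2\le\mu\le(1-\eta)\mu^*$, then the running time whp exceeds $2^{n/\mu^*}$.*

*Proof.* By Lemma 3(c), whp no walker goes below $3n/\mu^*$ up to step $t_1$, and $R=(1-o(1))n$ from then on. After step $t_1$, every inner target therefore satisfies $c_i\ge R/m\ge(1-o(1))n/m$.

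An inner walker moves down only from a position above its target, and walker $m$ never moves down. By (2), during the first $D$ steps all walkers other than $0$ stay at or above
$$\min\{3n/\mu^*,\ (1-o(1))n/m-K'\}>(1+3\eta/4)n/\mu^* .$$
The theorem follows from Lemma 6. ∎

Theorem 5 reduces the number of subproblems from $\Theta(\sqrt n\log n)$ in Tu et al. [2026] to $n^{o(1)}$, and the running time from $O(n^{3/2}\log^2n)$ to $n^{1+o(1)}$. By Theorem 6, this number of subproblems cannot be lowered by any constant factor. The two theorems also show when the slow gap-filling phase of Doerr et al. [2024] occurs: whp it is avoided above $\mu^*$ and unavoidable below $\mu^*$.

## 6 Conclusion

In this paper, we determined the population size at which an archive lets the mutation-only SMS-EMOA and MOEA/D cover the Pareto front of OneMinMax efficiently. It is the solution $\mu^*$ of $\mu^*\prod_{k\ge0}(1+\mu^*/k!)=n$. A constant-factor change of the population size around $\mu^*$ takes the running time from $\exp(n^{1-o(1)})$ to $n^{1+o(1)}$. The speed-up found by Bian et al. [2024] thus survives without crossover up to a factor of $n^{o(1)}$, but a constant population size no longer suffices.

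Our results are asymptotic and hold with high probability. We do not claim that the upper bounds hold in expectation for a single run, although restarting every $T$ steps turns them into bounds on the expectation. For SMS-EMOA, the upper bounds are proved only for $\mu\le n^{1/10}$, where each offspring competes with its parent alone. Larger populations, the window $\mu=(1\pm o(1))\mu^*$, and the corresponding questions for NSGA-II and LeadingOnesTrailingZeroes remain open.
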